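# An Optimal Oracle Inequality for Signal Reconstruction from Noisy Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal that lies near a member of a known collection can be reconstructed from noisy random projections, with an error controlled by the approximation error and the description length of that member. The best possible bound of this kind is determined here, for Rademacher and all other i.i.d. sub-Gaussian projections, at every number of description bits per projection. The bound has a single-letter formula and depends on the distribution of the projections. For Rademacher projections it is finite exactly below one bit per projection, and without approximation error it is the inverse of the capacity of the binary-input Gaussian channel.

**Index Terms**

aggregation, channel capacity, compressive sampling, minimax risk, oracle inequalities, random projections

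## I. Introduction

A modest number of random projections suffices to recover a signal that has a short description [1], [2], and Haupt and Nowak [3] showed that this remains true in noise. Their main theorem concerns a signal $f^*\in\mathbb R^n$ with $\|f^*\|^2\le nB^2$, observed through $k$ Rademacher projections in Gaussian noise of variance $\sigma^2$. Each candidate $f$ in a countable collection $\mathcal F$ has a code length of $c(f)$ bits. Denote its approximation error and its rate, in nats per projection, by

$$a(f)=\frac{\|f-f^*\|^2}{n},\qquad r(f)=\frac{c(f)\log 2}{k}.$$

The theorem states that penalized least squares satisfies

$$E\frac{\|\widehat f-f^*\|^2}{n}\le C_1\min_{f\in\mathcal F}\Big\{a(f)+50(B+\sigma)^2\Big(r(f)+\frac4k\Big)\Big\},\tag{1}$$

with $C_1>1$. This bound loses a factor on the approximation error, and its penalty grows with the signal power. A candidate with $c(f)\ge k/34$ already gives more than the trivial bound $B^2$.

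This paper replaces the right-hand side of (1) by a function $\Delta(a(f),r(f))$ that cannot be lowered at any point. The function does not involve $B$. For Rademacher projections it equals $a+2(\sigma^2+a)r+O(r^2)$ at low rates, and it remains finite until $c(f)$ reaches $k$.

The "needle in a haystack" example of [3] illustrates the result. Suppose $f^*$ has one nonzero entry among $n\approx e^{rk}$. Locating that entry amounts to decoding a random binary code of rate $r$ on a Gaussian channel, which fails when the capacity is below $r$. We show that no collection of $e^{rk}$ signals, whatever its geometry and dimension, is asymptotically harder to reconstruct. At half a bit per projection the worst-case error is about $1.04\sigma^2$, whereas (1) gives more than $17(B+\sigma)^2$.

Several lines of work have sharpened parts of (1). Progressive mixtures [4], [5] and mirror averaging [6] give leading constant one. In Gaussian noise, the penalty coefficient in [6] is $2\sigma^2$ plus a term involving the supremum norms of the regression functions, which here can grow with $n$. For finite collections, Mendelson [7] obtains leading constant one with a remainder of order $(\sigma^2+a)r$. That result holds with high probability and for heavy tails, but its constant is unspecified and the rate must be small. For sparse vectors and Gaussian projections, the constant $2$ is known at vanishing rate [8], [9], and the risk is known to grow exponentially at large rates [10]. General codes and priors are treated, up to constant factors, in [11], [12]. The channel coding view of support recovery appears in [13], [14], and [14] notes the limits imposed by $\pm1$ entries. To our knowledge, the optimal bound for arbitrary collections had not been identified at any positive rate.

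The closest work in method is that of Reeves and Pfister [15], who treat i.i.d. priors and Gaussian projections. From them we take the idea of tracking the information in one more measurement, and of using its increments to show that the posterior decouples. Here the prior and the dimension are arbitrary, and the projected error need not be close to Gaussian. We therefore retain its actual entropy and compare, along each sample path, the posteriors with and without knowledge of the best candidate.

Section II gives the model and the results. Section III proves the oracle inequality, Section IV derives explicit forms for Rademacher projections, and Section V proves optimality. Section VI concludes, and the Appendix contains the supporting lemmas.

## II. Main Results

Let $\xi$ be a sub-Gaussian random variable with mean zero and variance one. The Rademacher case is $\xi=\pm1$ with equal probability. We observe the array $\phi_{i,j}=\xi_{i,j}/\sqrt n$, where the $\xi_{i,j}$ are independent copies of $\xi$, together with

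$$y_j=\sum_{i=1}^n\phi_{i,j}f_i^*+w_j,\qquad j=1,\dots,k.$$

The $w_j$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the array. As in [3], the constants $B,\sigma>0$ are known and the code lengths satisfy $\sum_{f\in\mathcal F}2^{-c(f)}\le1$. Logarithms are natural, and $h$ denotes differential entropy.

For a real vector $u$ of any finite length, let

$$H(u)=h\Big(\sum_iu_i\xi_i+w\Big),$$

where the $\xi_i$ are independent copies of $\xi$ and $w\sim\mathcal N(0,\sigma^2)$ is independent of them. Write $u\oplus s$ for concatenation, and put $\mathcal I(u,s)=H(u\oplus s)-H(s)$. This is the mutual information $I(U;U+S+w)$, where $U$ and $S$ are independent sums with coefficients $u$ and $s$. Define

$$\Delta(a,r)=\sup\big\{\|u\|^2+\|s\|^2:\ \|s\|^2\le a,\ \ \mathcal I(u,s)\le r\big\}.\tag{2}$$

The function $\Delta$ is nondecreasing in both arguments and may be infinite.

**Theorem 1** *For every $\eta>0$ there is a constant $C$, depending only on $\eta$, $B/\sigma$ and the law of $\xi$, with the following property. For all $n$, $k$, $\mathcal F$ and $c$, there is an estimator $\widehat f$ such that, whenever $\|f^*\|^2\le nB^2$,*

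$$E\frac{\|\widehat f-f^*\|^2}{n}\le\inf_{f\in\mathcal F}\Delta\big(a(f),(1+\eta)r(f)\big)+\frac{C\sigma^2}{k}.$$

To state the converse, let

$$\mathcal M_k(a,r)=\sup_{n}\ \sup_{|\mathcal F|\le e^{rk}}\ \inf_{\widehat f}\ \sup_{f^*}\ E\frac{\|\widehat f-f^*\|^2}{n},$$

where $f^*$ ranges over signals with $\|f^*\|^2\le nB^2$ and $\min_{f\in\mathcal F}a(f)\le a$.

**Theorem 2** *For every $a\ge0$ and $r>0$,*

$$\lim_{k\to\infty}\mathcal M_k(a,r)=\min\{B^2,\Delta(a,r)\}.$$

Thus $\Delta$ is optimal, except where the zero estimator does better.

The function $\Delta$ can be bounded in terms of a scalar channel. Let $J(\gamma)=I(\xi;\sqrt\gamma\,\xi+z)$, with $z$ an independent standard Gaussian. The function $J$ is continuous and strictly increasing [16], and $J(\gamma)\le\frac12\log(1+\gamma)$. Its inverse is $\Gamma(r)=\sup\{\gamma:J(\gamma)\le r\}$. Lemma 6 in the Appendix shows that

$$a+2(\sigma^2+a)r\le a+(\sigma^2+a)\Gamma(r)\le\Delta(a,r)\le\sigma^2\,\Gamma\Big(r+\tfrac12\log\big(1+a/\sigma^2\big)\Big).\tag{3}$$

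In particular, $\Delta(0,r)=\sigma^2\Gamma(r)$. For Gaussian $\xi$, definition (2) gives $\Delta(a,r)=a+(\sigma^2+a)(e^{2r}-1)$. Every other law has $J(\gamma)<\frac12\log(1+\gamma)$ for $\gamma>0$, and so has a strictly larger $\Delta$ at every positive rate.

For Rademacher projections, $J$ is the capacity of the binary-input Gaussian channel. Since $J<\log2$, we have $\Delta=\infty$ for $r\ge\log2$. Below that rate there is an explicit bound in terms of the risk $R(f)=\sigma^2+a(f)$ and the binary entropy function $h_b$.

**Corollary 1** *Let the projections be Rademacher. For each $f$ with $(1+\eta)c(f)<k$, define $p_f\in(0,\frac12]$ by $\log2-h_b(p_f)=(1+\eta)r(f)$. The estimator of Theorem 1 satisfies*

$$E\,R(\widehat f)\le\inf_{f:\,(1+\eta)c(f)<k}\ \frac{R(f)}{4p_f(1-p_f)}+\frac{C\sigma^2}{k},$$

*and $4p_f(1-p_f)\ge1-2(1+\eta)r(f)$.*

At low rates, then, the constant $C_1$ in (1) becomes $1$, and the coefficient $50(B+\sigma)^2$ can be taken arbitrarily close to $2(\sigma^2+a(f))$. By Theorem 2 and (3), neither can be reduced further.

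The next result identifies the needle as a hardest case.

**Corollary 2** *Suppose $k\to\infty$ and $(\log n)/k\to r\in(0,\infty)$. The minimax average squared error over signals with at most one nonzero entry and $\|f^*\|^2\le nB^2$ tends to $\min\{B^2,\sigma^2\Gamma(r)\}$.*

We have not optimized the constant $C$. For small $k$, a short argument in the spirit of [4]–[6] provides, for Rademacher projections, a possibly different estimator with

$$E\frac{\|\widehat f-f^*\|^2}{n}\le\inf_{f\in\mathcal F}\big\{a(f)+2(\sigma^2+11B^2)\,r(f)\big\}.\tag{4}$$

This bound is not sharp, but it is smaller than (1) for all parameter values.

## III. Oracle Inequality

This section establishes Theorem 1. Divide all signals and candidates by $\sigma\sqrt n$, divide the observations by $\sigma$, and rename $B/\sigma$ as $B$. The signal becomes a vector $\theta$ with $\|\theta\|\le B$. The data become $Z_j=(X_j,y_j)$, where $X_j$ has i.i.d. entries distributed as $\xi$ and

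$$y_j=\langle X_j,\theta\rangle+w_j,\qquad w_j\sim\mathcal N(0,1).$$

All remaining proofs use this normalization. For the analysis, the sequence $Z_j$ is continued beyond $j=k$. Constants denoted by $C$ never depend on $n$, the sample size, $\mathcal F$, or a prior.

Put $\kappa=\max\{3,E\xi^4\}$. Expanding the product gives

$$E\langle X,u\rangle^2\langle X,v\rangle^2=\|u\|^2\|v\|^2+2\langle u,v\rangle^2+(E\xi^4-3)\sum_iu_i^2v_i^2\le\kappa\|u\|^2\|v\|^2.\tag{5}$$

We begin with the standard reduction to Bayes risks.

**Lemma 1** *Let $b$ be a real function on the ball $\|\theta\|\le B$. Suppose that for every finitely supported prior on the ball, the Bayes risk is at most $E\,b(\theta)$. Then some estimator has risk at most $b(\theta)$ at every point of the ball.*

*Proof:* The law $P_0$ of the data under $\theta=0$ dominates every $P_\theta$. The estimators with values in the ball form a convex, weakly compact subset of $L^2(P_0;\mathbb R^n)$. On this set the risk at each $\theta$ is convex, and it is norm-continuous by bounded convergence. It is therefore weakly lower semicontinuous.

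The minimax theorem [17] allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, when the function is convex and lower semicontinuous in the first variable and concave in the second. Apply it to the prior average of the risk minus $b$. ∎

From now on $\theta$ is random with finite support, $f=f(\theta)$ is a candidate assigned to it, and $a=\|\theta-f\|^2$. Let $\mathcal G_t$ be the $\sigma$-field generated by $Z_1,\dots,Z_t$, and define

$$m_t=E[\theta\mid\mathcal G_t],\qquad e_t=\theta-m_t,\qquad\Sigma_t=E[e_te_t^T\mid\mathcal G_t].$$

Then $\|e_t\|\le2B$ and $\operatorname{tr}\Sigma_t\le B^2$, and $E\|e_t\|^2$ is nonincreasing in $t$. Let $q_t$ be the conditional density of $y_{t+1}$ given $\mathcal G_t$ and $X_{t+1}$. Lemmas 7 and 8 in the Appendix show that

$$\sum_{t\ge0}E\|\Sigma_t\|_F^2\le B^2(1+\kappa B^2),\tag{6}$$

$$E\Big|\frac1N\sum_{t=0}^{N-1}\big(\log q_t(y_{t+1})+H(e_t)\big)\Big|\longrightarrow0\quad(N\to\infty),\tag{7}$$

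where $\|\cdot\|_F$ is the Frobenius norm and the convergence is uniform in the dimension and the prior.

A prime marks the same objects when $\mathcal G_t$ is replaced by the $\sigma$-field $\mathcal G_t'$ generated by $\mathcal G_t$ and $f$. Conditioning the prior on $f$ shows that (6) and (7) also hold with primes.

The first Bayes bound applies at every rate, with an additive loss in the rate.

**Lemma 2** *For every $\epsilon>0$ there is $\ell_0$, depending only on $\epsilon$, $B$ and the law of $\xi$, such that the following holds for $\ell\ge\ell_0$. Put $\rho=c(f)\log2/\ell$. If $a\le B^2$ and $\rho\le B^2$ almost surely, then*

$$E\|e_\ell\|^2\le E\,\Delta(a,\rho+3\epsilon).$$

*Proof:* Write $o(1)$ for a random variable whose mean absolute value tends to zero as $\ell\to\infty$, uniformly in $n$, $\mathcal F$ and the prior. By (6), there is a deterministic integer $N\in[\ell-\sqrt\ell,\ell]$ with $E\|\Sigma_N\|_F^2\le C/\sqrt\ell$.

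Let $\pi$ be the probability mass function of $f$. Bayes' rule gives

$$\prod_{t<N}\frac{q_t'(y_{t+1})}{q_t(y_{t+1})}\le\frac1{\pi(f)}.$$

By the Kraft inequality,

$$E\Big(\log\frac1{\pi(f)}-c(f)\log2\Big)_+\le E\,\frac{2^{-c(f)}}{\pi(f)}\le1.$$

Applying (7) with and without primes, we obtain

$$\frac1N\sum_{t<N}\big(H(e_t)-H(e_t')\big)\le\rho+o(1).\tag{8}$$

Next let $v_t=m_t'-m_t$, so that $e_t=v_t+e_t'$. Define the overlap of two vectors by

$$\operatorname{ov}(u,v)=|\langle u,v\rangle|+\Big(\sum_iu_i^2v_i^2\Big)^{1/2},$$

and put

$$\Omega_t=\operatorname{ov}(v_t,e_t')+2|\langle e_t',m_t'-f\rangle|+2|\langle e_N,m_N-m_t\rangle|.$$

If $x$ is $\mathcal G_t'$-measurable and $\|x\|\le2B$, then $\langle x,e_t'\rangle^2$ and $\sum_ix_i^2(e_t')_i^2$ both have conditional mean at most $4B^2\|\Sigma_t'\|_F$. The corresponding bound holds for $e_N$ and $\mathcal G_N$. Hence (6) and the choice of $N$ give $N^{-1}\sum_{t<N}\Omega_t=o(1)$. Expanding the squared norms of $\theta-f=e_t'+(m_t'-f)$ and $e_t=e_N+(m_N-m_t)$ also gives

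$$\|e_t'\|^2\le a+\Omega_t,\qquad\|e_N\|^2\le\|e_t\|^2+\Omega_t.\tag{9}$$

By Lemma 5 in the Appendix, we can choose $\delta\in(0,\epsilon/4]$ such that, for vectors $v,x,s$ of norm at most $2B$,

$$\operatorname{ov}(v,x)\le\delta,\quad\|x-s\|^2\le\delta\quad\Longrightarrow\quad\mathcal I(v,s)\le H(v+x)-H(x)+\epsilon.\tag{10}$$

Put $L=(3B^2+\epsilon)/\delta$. By (8), with probability tending to one, some $t<N$ satisfies

$$H(e_t)-H(e_t')+L\Omega_t\le\rho+\epsilon.$$

Since $0\le H(x)-H(0)\le\|x\|^2/2$, the entropy difference is at least $-2B^2$. This $t$ therefore has both $\Omega_t\le\delta$ and $H(e_t)-H(e_t')\le\rho+\epsilon$.

Let $s$ be the projection of $e_t'$ onto the ball of radius $\sqrt a$. By (9), $\|e_t'\|^2\le\|s\|^2+\delta$ and $\|e_t'-s\|^2\le\delta$. Now (10) gives $\mathcal I(v_t,s)\le\rho+2\epsilon$, and so

$$\|e_N\|^2\le\|v_t+e_t'\|^2+\delta\le\|v_t\|^2+\|s\|^2+4\delta\le\Delta(a,\rho+2\epsilon)+\epsilon.$$

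On the exceptional event, $\|e_N\|^2\le4B^2$. For large $\ell$ we conclude that

$$E\|e_\ell\|^2\le E\|e_N\|^2\le E\,\Delta(a,\rho+2\epsilon)+2\epsilon.$$

Lemma 6 absorbs the last term into the rate. ∎

An additive loss is too costly for short codewords, so they need a second argument. Let $K_t$ be the Kullback–Leibler divergence of the law of $Z_{t+1}$ given $\mathcal G_t'$ from its law given $\mathcal G_t$. Write $E_t'$ and $E_t$ for integration against these two laws. We use two standard facts:

$$\sum_{t\ge0}EK_t\le E\,c(f)\log2,\qquad K_t\ge E_t'g-\log E_t\exp(g).\tag{11}$$

The first holds because, by the chain rule, the sum is at most the entropy of $f$. The second is the variational inequality for divergence, valid for any $E_t'$-integrable function $g$. The function may be chosen using $\mathcal G_t'$ and is held fixed in both integrals.

**Lemma 3** *For every $\alpha\in(0,1]$ there are $\rho_0>0$ and $C$, depending only on $\alpha$, $B$ and the law of $\xi$, such that the following holds for $\ell\ge1$. Put $\rho=c(f)\log2/\ell$. If $\rho\le\rho_0$ and $a\le a_0$ almost surely, for a constant $a_0\le B^2$, then*

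$$E\|e_\ell\|^2\le Ea+2(1+\alpha)^2(1+a_0)E\rho+C/\ell.$$

*Proof:* Put $u_t=f-E[f\mid\mathcal G_t]$ and $D_t=2\langle e_t,u_t\rangle-\|u_t\|^2$, so that $D_t\le\|e_t\|^2\le4B^2$. Expanding $a=\|e_t-(f-m_t)\|^2$ gives

$$\operatorname{tr}\Sigma_t=E[a+D_t\mid\mathcal G_t]-\|E[f\mid\mathcal G_t]-m_t\|^2\le E[a+D_t\mid\mathcal G_t].\tag{12}$$

Let $\tau=(1+\alpha)(1+a_0)$. For a small $\delta\in(0,1)$, consider the $\mathcal G_t'$-measurable event

$$A_t=\{\|u_t\|\le\delta,\ \ \|\Sigma_t\|_F\le\delta,\ \ \operatorname{tr}\Sigma_t\le a_0+2\delta^2\}.$$

On $A_t$, take $g(x,y)=\langle x,u_t\rangle(y-\langle x,m_t\rangle)$. Then $E_t'g=E[\langle e_t,u_t\rangle\mid\mathcal G_t']$ and $E_tg=0$. By (5),

$$E_tg^2\le\|u_t\|^2(1+a_0+2\delta^2+\kappa\delta).$$

Under $E_t$, the variable $g$ is a mixture of products of two sub-Gaussian variables, and its sub-exponential norm is at most $C\|u_t\|$. We can therefore fix $\delta$, depending only on $\alpha$, $B$ and the law of $\xi$, so that

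$$\log E_t\exp(g/\tau)\le\frac{E_tg^2}{2\tau^2}+C\|u_t\|^3\le\frac{\|u_t\|^2}{2\tau}.$$

Using $g/\tau$ in (11) yields

$$E[D_t\mathbf 1_{A_t}]\le2\tau EK_t.\tag{13}$$

We next bound the contribution from outside $A_t$ when $t\ge\beta\ell$, where $\beta=\alpha/(1+\alpha)$. The variable $f$ takes at most $\exp(\rho_0\ell)$ values, each of norm at most $2B$. Let

$$W_t=\max_{f'}\Big|\Big\langle\frac1t\sum_{j\le t}y_jX_j-\theta,\ f'\Big\rangle\Big|,$$

with the maximum over these values. Given $\theta$, each inner product is an average of i.i.d. centered variables of bounded sub-exponential norm. Bernstein's inequality [18, Sec. 2.8] and the union bound give

$$P(W_t>x)\le2\exp\big(\rho_0\ell-c_0t\min\{x,x^2\}\big),$$

where $c_0>0$ depends only on $B$ and the law of $\xi$. Set $x_0=\delta^2/8$ and $\rho_0=c_0\beta x_0^2$. For $x\ge x_0$ we have $\min\{x,x^2\}\ge x_0x$, so integration gives $E(W_t-x_0)_+\le C/\ell$.

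The empirical average in $W_t$ is $\mathcal G_t$-measurable. Hence $|\langle e_t,f'\rangle|\le W_t+E[W_t\mid\mathcal G_t]$ for every value $f'$, and for every convex combination of values. It follows by Jensen's inequality that $\zeta_t=(2\langle e_t,u_t\rangle-\delta^2)_+$ satisfies

$$E\zeta_t\le8E(W_t-x_0)_+\le C/\ell.$$

If $\|u_t\|>\delta$, then $D_t\le\zeta_t$. Moreover, (12) gives $\operatorname{tr}\Sigma_t\le a_0+\delta^2+E[\zeta_t\mid\mathcal G_t]$, so the third condition in $A_t$ fails with probability at most $C/\ell$. The second fails with probability at most $\delta^{-2}E\|\Sigma_t\|_F^2$. Together with (12) and (13), these bounds give

$$E\|e_\ell\|^2\le E\|e_t\|^2\le Ea+2\tau EK_t+CE\|\Sigma_t\|_F^2+C/\ell$$

for every integer $t\in[\beta\ell,\ell]$. There are at least $\ell/(1+\alpha)$ such integers. Average over them, and apply (6) and (11). ∎

We now combine the two bounds. Let $b_0(\theta)=\inf_f\Delta(\|\theta-f\|^2,(1+\eta)r(f))$. By Lemma 1, it suffices to show that every finitely supported prior has Bayes risk at most $E\min\{B^2,b_0(\theta)\}+C/k$. We may assume that $k$ exceeds any fixed constant, since the zero estimator covers smaller $k$ after $C$ is enlarged.

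Choose $\alpha\in(0,1]$ with $(1+\alpha)^4\le1+\eta$, and take $\rho_0$ from Lemma 3. Put $\ell=\lceil k/(1+\alpha)\rceil$, so that $k-\ell\ge\alpha k/4$ for large $k$. Whenever $b_0(\theta)<B^2$, choose $f=f(\theta)$ with

$$\Delta(a,(1+\eta)r(f))<\min\{B^2,\ b_0(\theta)+1/k\}.$$

By (3), this choice has $a\le B^2$ and $\rho=c(f)\log2/\ell\le(1+\alpha)r(f)\le B^2$.

Partition the support of the prior into the groups below. For each group, construct an estimator from $Z_1,\dots,Z_\ell$ using the prior conditioned on that group. Expectations in the list are conditional on the group.

1. The points with $b_0(\theta)\ge B^2$ form one group. The zero estimator has risk at most $B^2$.
2. The remaining points with $\rho>\rho_0$ form one group. Apply Lemma 2 with $3\epsilon=\alpha\rho_0$. Since $\rho+3\epsilon\le(1+\alpha)^2r(f)$, the posterior mean has risk at most $E\,\Delta(a,(1+\eta)r(f))$.
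3. The rest are grouped by the integer $j$ for which $(1+\alpha)^j\le1+a<(1+\alpha)^{j+1}$. Apply Lemma 3 with $a_0$ the largest value of $a$ in the group. The risk is at most $E[a+2(1+\alpha)^4(1+a)r(f)]+C/\ell$. By (3), this is at most $E\,\Delta(a,(1+\eta)r(f))+C/\ell$.

The number $G$ of groups depends only on $\alpha$ and $B$. Let $V$ be the linear span of the $G$ estimates. It contains the estimate for the true group, so

$$E\operatorname{dist}(\theta,V)^2\le E\min\{B^2,b_0(\theta)\}+C/k.$$

Finally, let $\widehat\theta$ be the orthogonal projection of $(k-\ell)^{-1}\sum_{j=\ell+1}^ky_jX_j$ onto $V$. Given $\theta$, this average is unbiased and independent of $V$. By (5), its variance in any unit direction is at most $(1+\kappa B^2)/(k-\ell)$. Therefore

$$E\|\widehat\theta-\theta\|^2\le E\operatorname{dist}(\theta,V)^2+\frac{4G(1+\kappa B^2)}{\alpha k},$$

which completes the proof of Theorem 1.

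## IV. Error Bounds for Rademacher Projections

Here we derive Corollary 1 and inequality (4). For $x\in[0,1]$, define

$$\psi(x)=\log2-h_b\Big(\frac{1-\sqrt x}2\Big)=\sum_{j\ge1}\frac{x^j}{2j(2j-1)}.$$

This function is increasing and convex. If $\xi$ is a random sign and $Y$ has squared correlation $x$ with it, then $E(E[\xi\mid Y]^2)\ge x$. Consequently

$$I(\xi;Y)=E\,\psi\big(E[\xi\mid Y]^2\big)\ge\psi(x).$$

Fix $u$ and $s$, and append the coordinates of $u$ to $s$ one at a time. Each increment of $H$ is the mutual information between the new sign and the new noisy sum. Thus

$$\mathcal I(u,s)\ge\sum_i\psi(x_i),\qquad x_i=\frac{u_i^2}{1+\|s\|^2+\sum_{j\le i}u_j^2}.$$

The product $\prod_i(1-x_i)$ telescopes to $1-x$, where $x=\|u\|^2/(1+\|s\|^2+\|u\|^2)$. In particular, every $x_i\le x$.

The ratio $\psi(x)/(-\log(1-x))$ is the mean of $1/(4j-2)$ under weights proportional to $x^j/j$. Its derivative with respect to $\log x$ is the covariance of $j$ and $1/(4j-2)$, which is negative. For $x>0$ it follows that

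$$\sum_i\psi(x_i)\ge\frac{\psi(x)}{-\log(1-x)}\sum_i\big(-\log(1-x_i)\big)=\psi(x).$$

Now suppose $\|s\|^2\le a$ and $\mathcal I(u,s)\le r=\log2-h_b(p)$, with $0<p\le\frac12$. Then $x\le(1-2p)^2$. Since $1+\|u\|^2+\|s\|^2=(1+\|s\|^2)/(1-x)$, we obtain

$$1+\Delta(a,r)\le\frac{1+a}{4p(1-p)}.$$

The inequality $\psi(x)\ge x/2$ gives $4p(1-p)\ge1-2r$. Corollary 1 now follows from Theorem 1.

To prove (4), fix a finitely supported prior, and let $f(\theta)$ attain the infimum in (4) to within an arbitrarily small error. Put $v=m_t'-m_t$ and $\lambda=1/(1+11B^2)$. In (11), take

$$g(x,y)=\lambda\langle x,v\rangle(y-\langle x,m_t\rangle)-\tfrac12\lambda^2\langle x,v\rangle^2.$$

Then $E_t'g=(\lambda-\lambda^2/2)\|v\|^2$. Integrating out the noise shows that $E_t\exp(g)$ is the mean of $\exp(\lambda Q)$, where $Q=\langle X,v\rangle\langle X,\tilde e\rangle$ and $\tilde e$ is a fresh draw from the law of $e_t$ given $\mathcal G_t$.

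The variable $Q$ is centered. The Cauchy–Schwarz and Khintchine inequalities give $E|Q|^j\le(2j-1)!!\,\|v\|^jE\|\tilde e\|^j$, and $(2j-1)!!/j!\le\frac32\,2^{j-2}$ for $j\ge2$. Since $\|v\|,\|\tilde e\|\le2B$ and $E\|\tilde e\|^2\le B^2$,

$$\log E_t\exp(g)\le\frac{3\lambda^2B^2\|v\|^2}{2(1-8\lambda B^2)}\le\frac{11}2\lambda^2B^2\|v\|^2.$$

Hence $K_t\ge\lambda\|v\|^2/2$, and for $t<k$,

$$E\|e_k\|^2\le E\|e_t\|^2=E\|e_t'\|^2+E\|v\|^2\le Ea+\frac2\lambda EK_t.$$

Averaging over $t<k$ and applying (11) and Lemma 1 gives (4).

## V. Optimality of the Bound

We turn to Theorem 2 and Corollary 2. The lower bound is a random coding converse in which the approximation error acts as interference.

Fix $u,s$ with

$$\|s\|^2\le a,\qquad\mathcal I(u,s)<r,\qquad\|u\|^2+\|s\|^2\le B^2.\tag{14}$$

Divide the coordinates into $M=\lfloor e^{rk}\rfloor$ blocks of the same length as $u$ and $M'$ blocks of the same length as $s$. Form $\theta$ by placing $u$ in a uniformly chosen block of the first kind and, independently, $s$ in a uniformly chosen block of the second kind. Let $\mathcal F$ consist of the $M$ placements of $u$ alone. Every such $\theta$ is admissible in the definition of $\mathcal M_k(a,r)$.

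If $P$ and $P'$ are the posterior probabilities of the two true blocks, the Bayes risk is

$$\|u\|^2(1-EP)+\|s\|^2(1-EP').$$

By symmetry, we may compute both expectations assuming that the true blocks have index 1. Let $U_i,S_j\in\mathbb R^k$ be the noiseless projections of the placements. These vectors are independent, and $y=U_1+S_1+w$.

Write $p_v$ for the density of $k$ independent copies of $\sum_iv_i\xi_i+w$. Let $M'\to\infty$ with $k$ fixed. By the strong law, the average over $j$ of the Gaussian likelihood of $y-U_i-S_j$ tends to $p_s(y-U_i)>0$. Therefore, almost surely,

$$P'\to0,\qquad P\to\frac{\Lambda_1}{\sum_{i\le M}\Lambda_i},\qquad\text{where }\Lambda_i=\frac{p_s(y-U_i)}{p_{u\oplus s}(y)}.$$

With a uniform true index, $\bar\Lambda=M^{-1}\sum_i\Lambda_i$ is the likelihood ratio of the joint law of $((U_i)_i,y)$ to the product of its two marginals. Thus $\bar\Lambda\le e^{-\epsilon k}$ has probability at most $e^{-\epsilon k}$. By symmetry, the same holds when the true index is 1.

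As $k\to\infty$, the law of large numbers gives $k^{-1}\log\Lambda_1\to\mathcal I(u,s)<r$ in probability. Taking $\epsilon$ small shows that $\Lambda_1/(M\bar\Lambda)\to0$ in probability. By bounded convergence,

$$\liminf_k\mathcal M_k(a,r)\ge\Delta^-,$$

where $\Delta^-$ is the supremum of $\|u\|^2+\|s\|^2$ subject to (14).

In the other direction, Theorem 1 with equal code lengths, together with the zero estimator, gives

$$\limsup_k\mathcal M_k(a,r)\le\Delta^+:=\inf_{\epsilon>0}\min\{B^2,\Delta(a,r+\epsilon)\}.$$

Since $\Delta^-\le\min\{B^2,\Delta(a,r)\}\le\Delta^+$, it remains to show that $\Delta^+\le\Delta^-$.

For $0<\lambda\le1$, with $W=U+S+w$ and an independent standard Gaussian $z$,

$$\mathcal I(\lambda u,\lambda s)=I\big(U;\,W+\sqrt{\lambda^{-2}-1}\,z\big)\le\mathcal I(u,s).\tag{15}$$

Fix $0<d<\Delta^+$ and $0<\lambda<1$. For every $\epsilon>0$ there is a pair with $\|s\|^2\le a$, $\mathcal I(u,s)\le r+\epsilon$ and $\|u\|^2+\|s\|^2>d$. By (15), we may shrink it so that $\|u\|^2+\|s\|^2=d$, and then $EW^2=1+d$. For small enough $\epsilon$, Lemma 9 gives $\mathcal I(\lambda u,\lambda s)<r$. Hence $\Delta^-\ge\lambda^2d$. Letting $\lambda\to1$ and $d\to\Delta^+$ proves Theorem 2.

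For the lower bound in Corollary 2, use the same construction with $M=n$, a scalar $u$ and no $s$. It applies whenever $u^2\le B^2$ and $J(u^2)<r$, and so gives $\min\{B^2,\Gamma(r)\}$.

For the upper bound, quantize the nonzero entry to multiples of $B/k$. This gives at most $(2k+1)n$ candidates and approximation error at most $B^2/k^2$. Theorem 1, inequality (3) and the zero estimator bound the limiting risk by $\min\{B^2,\Gamma(r+\epsilon)\}$ for every $\epsilon>0$. Since $J$ is continuous and strictly increasing, letting $\epsilon\to0$ completes the proof.

## VI. Conclusions and Future Work

The function $\Delta$ gives the exact worst-case cost of approximation error and description length in reconstruction from noisy random projections. For Rademacher projections, the cost agrees to first order with that of Gaussian projections at low rates. It is strictly larger at every positive rate, and it diverges at one bit per projection.

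Three questions remain open. The estimator comes from a minimax argument, and we give no efficient way to compute it. The constant in the $1/k$ term depends on $B/\sigma$, so the sharp bound is not uniform as the noise vanishes. Finally, for $a>0$ and non-Gaussian projections we have the variational formula (2) and explicit bounds, but no closed form.

## Appendix

Throughout, $\sigma=1$ and $\chi(u)=E\exp(\mathrm i\sum_ju_j\xi_j)$.

### A. Continuity of the Entropy

**Lemma 4** *Let $p,q$ be densities on $\mathbb R$ bounded by $1/2$, and let $\mu=\int(1+y^2)(p+q)\,dy$. For an absolute constant $C$,*

$$|h(p)-h(q)|\le C\mu^{1/2}\|p-q\|_2^{1/4},\qquad\int p\log^2p\le C\mu^{1/2}.$$

*Consequently, suppose two sequences of random variables have bounded second moments, and the difference of their characteristic functions tends to zero pointwise. After independent standard Gaussian noise is added, the difference of their entropies tends to zero.*

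*Proof:* Put $D=|p-q|$. The elementary inequality $|p\log p-q\log q|\le-D\log D$ [19, proof of Thm. 17.3.3] bounds the entropy difference by $C\int D^{3/4}$. Write

$$D^{3/4}=D^{1/4}\cdot\big((1+y^2)D\big)^{1/2}\cdot(1+y^2)^{-1/2}$$

and apply Hölder's inequality with exponents $8$, $2$ and $8/3$. The second bound follows from $p\log^2p\le C\sqrt p$ and the Cauchy–Schwarz inequality.

For the last assertion, the smoothed densities are bounded by $(2\pi)^{-1/2}$. Their $L^2$ distance tends to zero by Plancherel's identity and dominated convergence. ∎

**Lemma 5** *For every $M$ there is $C_M$ such that vectors of any common length with $\|u\|,\|v\|\le M$ satisfy*

$$|\chi(u+v)-\chi(u)\chi(v)|\le C_M\operatorname{ov}(u,v).$$

*Uniformly over such vectors, $H(u+v)-H(u\oplus v)\to0$ as $\operatorname{ov}(u,v)\to0$, and $H(u)-H(v)\to0$ as $\|u-v\|\to0$.*

*Proof:* Let $\varphi$ be the characteristic function of $\xi$, and put

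$$F(x,y)=\varphi(x+y)-\exp(-xy)\varphi(x)\varphi(y).$$

This function is smooth and vanishes on both axes. Also $\partial_x\partial_yF(0,0)=0$, because $\xi$ has mean zero and variance one. Hence $|F(x,y)|\le C_M|xy|(|x|+|y|)$ on $[-M,M]^2$.

Replace the factors of $\chi(u+v)=\prod_i\varphi(u_i+v_i)$ one at a time. Since $\sum_i|u_iv_i|\le M^2$,

$$\big|\chi(u+v)-\exp(-\langle u,v\rangle)\chi(u)\chi(v)\big|\le\exp(M^2)\sum_i|F(u_i,v_i)|\le C_M'\Big(\sum_iu_i^2v_i^2\Big)^{1/2}.$$

The first claim follows from $|\exp(-\langle u,v\rangle)-1|\le\exp(M^2)|\langle u,v\rangle|$.

For the entropy claims, apply Lemma 4 along any sequence of pairs. At each frequency $\omega$, use the first claim for $\omega u,\omega v$, or the bound $|\chi(\omega u)-\chi(\omega v)|\le|\omega|\,\|u-v\|$. ∎

### B. Properties of the Function $\Delta$

**Lemma 6** *The inequalities (3) hold, and $\Delta(a,r+\epsilon)\ge\Delta(a,r)+2\epsilon$ for $\epsilon>0$.*

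*Proof:* Append a coordinate $\sqrt{2\epsilon}$ to $u$. This increases $\|u\|^2$ by $2\epsilon$. By data processing, it increases $\mathcal I(u,s)$ by at most $J(2\epsilon)\le\epsilon$. That proves the last claim. The first inequality in (3) follows from $J(\gamma)\le\gamma/2$.

The second inequality is immediate for $r=0$, on taking $u=0$. For $r>0$, take $\gamma<\Gamma(r)$ and the scalar $u=\sqrt{(1+a)\gamma}$. Let $s$ have $m$ coordinates equal to $\sqrt{a/m}$. By the central limit theorem and Lemma 4, $\mathcal I(u,s)\to J(\gamma)<r$ as $m\to\infty$. Hence $\Delta(a,r)\ge a+(1+a)\gamma$.

For the third inequality, we use the following form of the entropy power inequality [19, Ch. 17]: for independent $W_i$ and $\sum_i\lambda_i^2=1$,

$$h\Big(\sum_i\lambda_iW_i\Big)\ge\sum_i\lambda_i^2h(W_i).$$

Let $(u,s)$ be feasible in (2), with $v=u\oplus s\ne0$. Take $\lambda_i=v_i/\|v\|$ and $W_i=\|v\|\xi_i+w_i$. This gives $H(v)\ge H(0)+J(\|v\|^2)$. The maximum entropy bound gives $H(s)\le H(0)+\frac12\log(1+a)$. Therefore $J(\|v\|^2)\le r+\frac12\log(1+a)$. ∎

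### C. Decoupling of the Posterior

The next two lemmas are dimension-free counterparts, for arbitrary priors and non-Gaussian projections, of the decoupling estimates in [15].

**Lemma 7** *Inequality (6) holds.*

*Proof:* The vector $T=\Sigma_tX_{t+1}(y_{t+1}-\langle X_{t+1},m_t\rangle)$ is $\mathcal G_{t+1}$-measurable. Hence

$$E[\langle m_{t+1}-m_t,T\rangle\mid\mathcal G_t]=E[\langle e_t,T\rangle\mid\mathcal G_t]=\|\Sigma_t\|_F^2.$$

Applying (5) to each row of $\Sigma_t$ gives $E[\|T\|^2\mid\mathcal G_t]\le(1+\kappa B^2)\|\Sigma_t\|_F^2$. By the Cauchy–Schwarz inequality,

$$\|\Sigma_t\|_F^2\le(1+\kappa B^2)\,E[\|m_{t+1}-m_t\|^2\mid\mathcal G_t].$$

The increments of the martingale $m_t$ are orthogonal, and their second moments sum to at most $B^2$. ∎

**Lemma 8** *The convergence (7) holds uniformly over $n$ and over finitely supported priors on the ball of radius $B$.*

*Proof:* Let $\tilde q_t$ be $q_t$ translated to have mean zero. Let $p_t$ be the density of $\langle X,x\rangle+w$ with $x$ fixed at the realized value $e_t$, so that $h(p_t)=H(e_t)$. The second moments of both densities have bounded expectation.

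The variables $\log q_t(y_{t+1})+h(\tilde q_t)$ are martingale differences. Their second moments are bounded by Lemma 4, so their average has mean absolute value $O(N^{-1/2})$. By Lemma 4 and the Cauchy–Schwarz and Jensen inequalities,

$$\frac1N\sum_{t<N}E|h(\tilde q_t)-H(e_t)|\le C\Big(\frac1N\sum_{t<N}E\|\tilde q_t-p_t\|_2^2\Big)^{1/8}.$$

At frequency $\omega$, the two densities have characteristic functions $\exp(-\omega^2/2)\,\Xi_t$ and $\exp(-\omega^2/2)\,\chi(\omega e_t)$, where

$$\Xi_t=E[\exp(\mathrm i\omega\langle X_{t+1},e_t\rangle)\mid\mathcal G_t,X_{t+1}].$$

Both $\Xi_t$ and $\chi$ have modulus at most one. By Plancherel's identity and dominated convergence, it is enough to prove

$$\frac1N\sum_{t<N}E|\Xi_t-\chi(\omega e_t)|^2\le\frac{C_\omega}{\sqrt N},\tag{16}$$

with $C_\omega$ depending only on $\omega$, $B$ and the law of $\xi$. We compare both terms with their common conditional mean $\bar\Xi_t=E[\chi(\omega e_t)\mid\mathcal G_t]$.

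For the first comparison we use two independent copies, as in [20]. Let $\tilde e_t$ be a conditionally independent copy of $e_t$ given $\mathcal G_t$. By Lemma 5,

$$\begin{aligned}E[|\Xi_t-\bar\Xi_t|^2\mid\mathcal G_t]&=E[\chi(\omega e_t-\omega\tilde e_t)-\chi(\omega e_t)\chi(-\omega\tilde e_t)\mid\mathcal G_t]\\&\le C_\omega E[\operatorname{ov}(e_t,\tilde e_t)\mid\mathcal G_t]\le2C_\omega\|\Sigma_t\|_F.\end{aligned}$$

The last step holds because the two terms of the overlap have conditional second moments $\|\Sigma_t\|_F^2$ and $\sum_i(\Sigma_t)_{ii}^2$. By (6), the expected average over $t<N$ is at most $C_\omega'/\sqrt N$.

For the second comparison, let $Z_*$ be one more observation of $\theta$, and put $g(x,y)=\exp(\mathrm i\omega(y-\langle x,m_t\rangle))$. The covariance of $g(Z_{t+1})$ and $g(Z_*)$ given $\mathcal G_t$ equals

$$\exp(-\omega^2)\,E[|\chi(\omega e_t)-\bar\Xi_t|^2\mid\mathcal G_t].$$

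Since $|g|=1$, the Pinsker and Jensen inequalities give

$$E|\chi(\omega e_t)-\bar\Xi_t|^2\le\exp(\omega^2)\sqrt{2I(Z_{t+1};Z_*\mid Z_1,\dots,Z_t)}.$$

By the chain rule, these conditional mutual informations sum over $t<N$ to

$$I(Z_1,\dots,Z_N;Z_*)\le I(\theta;Z_*)\le\tfrac12\log(1+B^2).$$

Their square roots therefore have average $O(N^{-1/2})$, which proves (16). ∎

### D. Loss of Information under Added Noise

The last lemma is a form of the strong data processing inequality of Calmon, Polyanskiy and Wu [21]. We include a proof of the uniform version used in Section V.

**Lemma 9** *For all $r,\nu,b>0$ there is $\epsilon>0$ with the following property. If $EW^2\le b$, $I(U;W)\le r+\epsilon$, and $z$ is a standard Gaussian independent of $(U,W)$, then $I(U;W+\nu z)<r$.*

*Proof:* Let $V$ be the indicator of $\{|W|\le A\}$, and put $p=P(V=0)\le b/A^2$. Choose $A$, depending only on $r,\nu,b$, so large that every such $p$ satisfies

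$$h_b(p)+\frac p2\log\Big(1+\frac b{p\nu^2}\Big)\le\frac r4.$$

Put $I_1=(1-p)I(U;W\mid V=1)$. Reveal $V$ along with $W+\nu z$. Data processing on $\{V=1\}$ and the Gaussian capacity bound on $\{V=0\}$ give

$$I(U;W+\nu z)\le I_1+r/4.$$

The densities $\mathcal N(x,\nu^2)$ with $|x|\le A$ dominate a common nonnegative function of integral $\beta>0$. On $\{V=1\}$, the output can therefore be generated from a copy of $W$ that is erased with probability $\beta$. Revealing $V$ again gives

$$I(U;W+\nu z)\le I(U;W)-\beta I_1.$$

Take $\epsilon=\beta r/4$. The first bound proves the claim if $I_1\le r/2$, and the second proves it otherwise. ∎
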